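# Provable Data Clustering via Rank Cuts: A Polylogarithmic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to split a data set into two large parts whose spans have an intersection of small dimension. No geometric condition is placed on the points. The general-purpose approximation ratio for this problem is of order $\sqrt{N/\log N}$ for $N$ points, and it is optimal for algorithms that only query ranks. We give a polynomial-time algorithm with ratio $O((B+\log N)\log^{5/2}N)$ when the points have $B$-bit integer coordinates in a basis chosen from the data. The same ratio holds for the branch-width of such data and for the rational rank-width of every graph. A simpler version of the algorithm applies to data in any coordinates. For integer points in general position, it exactly clusters $m$-dimensional subspaces from $2m$ points each, even if each subspace meets the sum of the others in dimension of order $m/((B+\log N)\sqrt{\log N})$. Neither incoherence nor permeance is assumed.

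## I. Introduction

In subspace clustering, the data points lie in a union of linear subspaces and the task is to group them by subspace. When the subspaces are independent, linear algebra solves the problem, whatever the angles between the subspaces and however the points are spread inside them. When the subspaces intersect, the known guarantees with linearly many points depend on these geometric quantities. This paper asks whether a small intersection is enough by itself.

The question has a form that needs no data model. Given arbitrary points, find a balanced partition for which the intersection of the two spans has nearly the smallest possible dimension. This is the linear-algebraic counterpart of finding a balanced separator in a graph.

### A. Previous Work

The guarantees for Sparse Subspace Clustering [3], [4] require small affinity between the subspaces. Innovation Pursuit (iPursuit) [2] instead searches for directions that are orthogonal to all clusters but one. Li, Rahmani and Li [1] analyzed it for subspaces that share a common part of dimension $s$. Their conditions allow $s$ to be a constant fraction of the subspace dimension $m$. They require incoherent innovative components, points that stay away from the common part, and a permeance condition saying that each cluster is spread evenly over its subspace. With a quadratic cost, innovation search yields the shape interaction matrix of [5], as explained in [6].

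Geometric conditions can be avoided in other ways, at a price. The method of [7] assumes Gaussian clusters. The algebraic method [8] fits forms of degree at least two and uses at least quadratically many points. Hardt and Moitra [9] recover an $m$-dimensional subspace of $\mathbb R^M$ that holds more than an $m/M$ fraction of the points, but intersecting clusters of equal size and dimension are always below this threshold.

The dimension of the intersection is a symmetric submodular function of the partition. For such functions, Svitkina and Fleischer [10] approximate the balanced cut within $O(\sqrt{N/\log N})$, with a relaxed balance, and prove a matching oracle lower bound. Their hard instance is built from the rank function of two clusters in general position. Rank queries alone therefore cannot handle intersections much larger than $\sqrt{m\log m}$.

The hierarchical version of the problem is matroid branch-width. Its analogue for adjacency matrices is rank-width [11], whose version over the rationals was studied in [12]. The exact and constant-factor algorithms for these parameters are exponential in the width [11], [13]. Polylogarithmic ratios are known for graph separators and tree-width [14], [15]. We know of no published polylogarithmic ratio for rational rank-width.

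### B. Contributions

The main result is Theorem 4. It approximates balanced rank cuts and branch-width within $O((B+\log N)\log^{5/2}N)$ for every symmetric matrix with $B$-bit integer entries. In particular, the rational rank-width of a graph is approximated within $O(\log^{7/2}N)$. The ranks are exact ranks, and the submatrices involved may have exponentially large condition numbers.

Theorems 1–3 treat data in arbitrary coordinates. They replace the geometric quantities of [1] with one number, the logarithm of a ratio of determinants. This number is unchanged by invertible linear maps, so angles play no role. For integer data it is bounded by the number of bits.

We use the rounding theorem of Arora, Rao and Vazirani [14], Tutte's linking theorem [17], and the splitting argument of Oum and Seymour [11]. Testing an embedding against a whole family of weighted graphs is in the spirit of reweighted eigenvalues [16]. The work specific to this paper is the construction of graphs that certify exact rank (Lemmas 3 and 5).

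### C. Notation and Definitions

The data matrix $\mathbf D\in\mathbb R^{M\times N}$ has rank $M$ and columns $\mathbf d_i$, with $N\ge2$. For $Z\subseteq[N]$, let $\mathrm{rk}(Z)$ be the rank of the columns $\mathbf D_Z$. The dimension of the intersection of the two spans is
$$\lambda(Z)=\mathrm{rk}(Z)+\mathrm{rk}(Z^c)-M .$$
For a symmetric $N\times N$ matrix $\mathbf A$, the *cut-rank* is $\rho(Z)=\operatorname{rank}\mathbf A[Z^c,Z]$, taken over the reals. Both functions are symmetric and submodular, vanish on the empty set, and are at most one on singletons.

A *hierarchy* is a binary tree with leaf set $[N]$. Its width for a function $f$ is the largest value of $f$ on the set of leaves below a node. The smallest possible width is the *branch-width* of $f$. For the cut-rank of an adjacency matrix, it is the *rational rank-width* of the graph.

An integer has $B$ bits if its absolute value is at most $2^B$. Logarithms are in base two, and $c,c_0,C$ are positive absolute constants. The algorithms are randomized and run in expected time polynomial in the bit length of the rational input. In Theorem 3, where the data are real, we count arithmetic operations.

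## II. Analysis of the Rank Cut Method

### A. The Rank Cut Algorithm

The algorithm uses many affinity graphs, each of which gives a lower bound on the dimension of every intersection.

**Definition 1.** A graph $G$ on $[N]$ with nonnegative weights is *dominated* by $f$ if $\sum_{i\in Z,\,j\notin Z}G_{ij}\le f(Z)$ for every $Z$.

**Definition 2.** Let $F,X,Y$ be disjoint sets of columns. Project the columns in $X\cup Y$ onto the orthogonal complement of the span of $F$, and multiply those in $Y$ by $t$. Let $\mathbf P$ be the orthogonal projector onto the row space of the resulting matrix. The graph $\mathrm{Aff}(X,Y\mid F)$ joins $i\in X$ to $j\in Y$ with weight $\mathbf P_{ij}^2$. Here $t$ is the integer power of two that maximizes the total weight.

Up to scale, row $i$ of $\mathbf P$ is the affinity vector of the $i$-th direction of innovation, computed with a quadratic cost on the projected and rescaled data.

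Fix a set $W\subseteq[N]$ on which balance is measured. Let $\mathcal K$ be the convex set of positive semidefinite matrices $\mathbf Q$ with unit diagonal for which the numbers $\delta_{ij}=(1-\mathbf Q_{ij})/2$ satisfy the triangle inequalities and
$$\sum_{i<j,\ i,j\in W}\delta_{ij}\ge\tfrac{3}{16}|W|^2 .$$
By [14, Theorem 1], for every $\mathbf Q\in\mathcal K$ one can find, in expected polynomial time, sets $X,Y\subseteq W$ with
$$|X|,|Y|\ge c_0|W|,\qquad \min_{i\in X,\,j\in Y}\delta_{ij}\ge \frac{c_0}{\sqrt{\log N}} .\tag{1}$$

---

**Algorithm 1: Rank Cut Search**

**Input:** a function $f\in\{\lambda,\rho\}$ given by its matrix, a set $W$, and an integer $s\ge1$.

1. Run the ellipsoid method on the off-diagonal entries of $\mathbf Q$. If the current center is outside $\mathcal K$, cut it off with a violated constraint.
2. If the center is in $\mathcal K$, find $X,Y$ satisfying (1).
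3. Compute a set $Z$ with $X\subseteq Z\subseteq Y^c$ and a graph $G$ dominated by $f$. Let $G'$ be $G$ with its weights rounded down to multiples of $N^{-2}$.
4. If $\sum_{i<j}G'_{ij}\delta_{ij}\le 2s$, stop. Otherwise use this inequality as the next cut and continue.

**Output:** the set $Z$, or failure if the step limit of Lemma 4 is reached.

---

In this section $f=\lambda$ and $W=[N]$. Step 3 takes a set $Z$ that minimizes $\lambda$ subject to $X\subseteq Z\subseteq Y^c$. It takes $G=\mathrm{Aff}(X,Y\mid F)$, with $F$ found by matroid intersection. The value of $s$ need not be known, since one can try $s=1,\dots,N$.

### B. Data Model and Innovation Assumption

The guarantees depend on the data through the following number.

**Definition 3.** The *spread* of $\mathbf D$ is
$$h=\log\frac{\sum_S\det(\mathbf D_S)^2}{\min_S\det(\mathbf D_S)^2},$$
where $S$ ranges over the sets of columns that form a basis.

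The spread does not depend on the choice of coordinates, so it is defined for any finite family of vectors within their span. The numerator equals $\det(\mathbf D\mathbf D^T)$. For $B$-bit integer entries, Hadamard's inequality gives
$$h\le M(2B+\log N).\tag{2}$$

For exact clustering, there are $K\ge2$ clusters, and cluster $k$ consists of $n_k>m_k$ points in a subspace $\mathcal S_k$ of dimension $m_k$. The *common intersection model* of [1] gives $\mathcal S_k$ a basis $[\mathbf U,\hat{\mathbf U}_k]$, where $\mathbf U$ has at most $s$ columns. We use the Innovation Assumption in the following form: each $\hat{\mathbf U}_k$ is nonempty and $[\mathbf U,\hat{\mathbf U}_1,\dots,\hat{\mathbf U}_K]$ is a basis of $\mathbb R^M$. In the notation of [1] this is $t_1<1$, with no margin.

**Definition 4.** The data are in *general position* if, whenever a point of cluster $k$ lies in the span of some other data points, that span contains $\mathcal S_k$.

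This condition excludes only exact coincidences. The points may be close to each other, to a curve, or to the common part.

### C. Theoretical Guarantees With the Deterministic Model

The first theorem assumes no clusters and no general position.

**Theorem 1.** *Suppose that the data can be split into two parts of at least $N/3$ points with $\lambda\le s$, where $s\ge1$. Then Algorithm 1 returns a set $Z$ with $|Z|,|Z^c|\ge c_0N$ and*
$$\lambda(Z)\le C\sqrt{sh}\,(\log N)^{1/4}.$$

This is a Cheeger-type guarantee for the dimension of the intersection. For entries of polynomial size, an intersection of dimension $\varepsilon M$ leads to one of dimension $O(\sqrt\varepsilon\,M\log^{3/4}N)$. In general position this is enough for exact recovery.

**Theorem 2.** *Let the data be in general position and let $s\ge1$. All clusters can be recovered exactly in expected polynomial time in each of the following cases.*

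*(a) The data follow the common intersection model, no cluster has more than $2N/3$ points, and*
$$s\,h\sqrt{\log N}\le c\,\min(M,N-M)^2 .$$

*(b) The entries are $B$-bit integers, every cluster has dimension $m$ and $n\ge2m$ points, each $\mathcal S_k$ meets $\sum_{l\ne k}\mathcal S_l$ in dimension at most $s$, and*
$$s\,(B+\log N)\sqrt{\log N}\le c\,m .$$

For entries of polynomial size and $N\ge2M$, part (a) allows $s$ of order $M/\log^{3/2}N$. Since $M$ grows with $K$, the ratio $s/m$ can approach one when there are many clusters. For a few well-spread clusters, the allowed intersection is smaller than the linear one of [1] by a polylogarithmic factor. In exchange, all the geometric conditions are removed.

### D. Theoretical Guarantees With the Semi-Random Model

Write the points of cluster $k$ as $\mathbf d_i=[\mathbf U,\hat{\mathbf U}_k]\mathbf b_i$. The semi-random model of [1] takes $\mathbf b_i$ uniform on the sphere. We only assume that the $\mathbf b_i$ are independent, that $\|\mathbf b_i\|_2\le1$, and that
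$$\mathbb P\big(|\mathbf b_i^T\mathbf x|\le\epsilon\big)\le\Lambda\epsilon\quad\text{for all unit vectors }\mathbf x\text{ and all }\epsilon>0.\tag{3}$$
Each point may have its own distribution. The uniform distribution has $\Lambda=O(\sqrt{m_k})$.

**Theorem 3.** *In the common intersection model, assume (3) and $N\ge2M$, and assume that no cluster has more than $2N/3$ points. If $s\ge1$ and*
$$s\,\log(N\Lambda)\sqrt{\log N}\le cM,$$
*then with probability at least $1-2^{-M}$ over the data, all clusters are recovered exactly in expected polynomial time.*

The dependence on the distributions is logarithmic. For example, the theorem covers adversarial coefficient vectors after a random perturbation of inverse polynomial size.

## III. Enhancing the Performance of Rank Cut Search

Theorem 1 is weak when $s$ is much smaller than $M$. The reason is that Step 3 links $X$ to $Y$ in one stage and pays for the spread of the whole data set.

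The enhanced step sorts the points by their distance from $X$ and links them in many short stages. Two facts make this work. Each stage involves only determinants of order at most the rank of a nearby cut. Also, the stages can be arranged so that their lower bounds add up, and a partition is not charged again at every stage. Lemma 5 gives the construction.

**Theorem 4.** *Let $\mathbf A$ be a symmetric $N\times N$ matrix with $B$-bit integer entries, let $s\ge1$, and put*
$$\Gamma=C(B+\log N)\log^{5/2}N .$$

*(a) Suppose that $\rho(Z^*)\le s$ for a set $Z^*$ such that $Z^*$ and its complement each contain at least a third of $W$. Then one can find, in expected polynomial time, a set $Z$ with $\rho(Z)\le\Gamma s$ such that $Z$ and $Z^c$ each contain at least $c_0|W|$ elements of $W$.*

*(b) If the branch-width of $\rho$ is at most $s$, then one can find a hierarchy of width $O(\Gamma s)$ in expected polynomial time.*

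The theorem covers the following inputs.

1. **Data with short self-representation coefficients.** If $\mathbf D=[\mathbf I,\mathbf A_0]$, then $\lambda$ is the cut-rank of $\begin{bmatrix}\mathbf 0&\mathbf A_0\\ \mathbf A_0^T&\mathbf 0\end{bmatrix}$. This includes integer systems of inequalities written with slack variables.
2. **Integer matrices whose $M\times M$ minors are at most $2^B$ in absolute value.** Multiplying by the adjugate of a basis and rescaling the basis columns gives the previous form.
3. **Graphs.** Taking $B=0$ approximates rational rank-width within $O(\log^{7/2}N)$. Rational rank-width is at most clique-width [12], and binary rank is at most rational rank. So a graph of clique-width $k$ also receives an ordinary rank-decomposition of width $O(k\log^{7/2}N)$, in time polynomial in $N$ for every $k$.

## IV. Conclusion

For data with short integer coordinates in a basis chosen from the data, the dimension of the intersection can be minimized almost as well as a graph cut. For clusters in general position, an intersection smaller than the rank by a polylogarithmic factor is enough for exact recovery from linearly many points, provided that the entries have polylogarithmically many bits.

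The results have limits. The ratio in Theorem 4 is linear in $B$, and passing from arbitrary coordinates to the form $[\mathbf I,\mathbf A_0]$ can multiply the bit length by about $M$. The proofs use positivity and do not approximate rank-width over finite fields. The data are noiseless. The algorithm uses the ellipsoid method, and no numerical experiments were run.

## Proofs of Theorems and Auxiliary Lemmas

The first lemma is a standard consequence of submodularity.

**Lemma 1.** *Let $E_1,\dots,E_q$ partition the columns of $\mathbf D$. Let $\lambda_j$ be the function $\lambda$ for the columns in $E_j$, taken modulo the span of $E_1\cup\dots\cup E_{j-1}$. Then $\sum_j\lambda_j(Z\cap E_j)\le\lambda(Z)$ for every $Z$.*

**Proof of Lemma 1:** Let $\mathrm{rk}_j$ denote rank in the $j$-th quotient. Add the sets $Z\cap E_j$ one at a time. The $j$-th set increases the rank by at least $\mathrm{rk}_j(Z\cap E_j)$. Hence $\mathrm{rk}(Z)\ge\sum_j\mathrm{rk}_j(Z\cap E_j)$, with equality when $Z=[N]$. Add the inequalities for $Z$ and $Z^c$ and subtract the equality for $[N]$. ∎

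**Lemma 2.** *The graph $\mathrm{Aff}(X,Y\mid F)$ is dominated by the function $\lambda$ of the columns $X\cup Y$ modulo the span of $F$.*

**Proof of Lemma 2:** Rescaling columns does not change $\lambda$. Choose coordinates in the span of the projected and rescaled columns so that their matrix $\mathbf V$ satisfies $\mathbf V\mathbf V^T=\mathbf I$. Then $\mathbf P=\mathbf V^T\mathbf V$. With $\boldsymbol\Sigma=\mathbf V_Z\mathbf V_Z^T$,
$$\sum_{i\in Z,\,j\notin Z}\mathbf P_{ij}^2=\operatorname{tr}\big(\boldsymbol\Sigma(\mathbf I-\boldsymbol\Sigma)\big).\tag{4}$$
The eigenvalues of $\boldsymbol\Sigma$ lie in $[0,1]$. The number lying strictly inside is $\operatorname{rank}\boldsymbol\Sigma+\operatorname{rank}(\mathbf I-\boldsymbol\Sigma)-\operatorname{rank}\mathbf V$, which is $\lambda(Z)$ for these columns. Each contributes at most $1/4$ to (4). ∎

**Lemma 3.** *Modulo the span of $F$, suppose that the spans of $X$ and $Y$ intersect in dimension $k\ge1$ and that $X\cup Y$ has spread at most $h$. Then $\mathrm{Aff}(X,Y\mid F)$ has total weight at least $k^2/(54h)$. It can be computed in polynomial time.*

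**Proof of Lemma 3:** Take $\mathbf V$ as above with $t=1$. Let $\mu_1,\dots,\mu_k$ be the eigenvalues of $\mathbf V_Y\mathbf V_Y^T$ in $(0,1)$. By the Cauchy–Binet formula,
$$\det\big(\mathbf V_X\mathbf V_X^T+\tau\mathbf V_Y\mathbf V_Y^T\big)=\sum_S\det(\mathbf V_S)^2\,\tau^{|S\cap Y|}.$$
This polynomial equals one at $\tau=1$, so each nonzero coefficient is at least $2^{-h}$. Its lowest and highest nonzero coefficients are $\prod_i(1-\mu_i)$ and $\prod_i\mu_i$. Put $\omega_i=\sqrt{\mu_i/(1-\mu_i)}$. Since $\mu_i(1-\mu_i)=(\omega_i+\omega_i^{-1})^{-2}$, we get
$$\sum_{i=1}^k\log(\omega_i+\omega_i^{-1})\le h .\tag{5}$$

In particular $h\ge k$, and at least $k/2$ indices satisfy $|\log\omega_i|\le T$, where $T=2h/k\ge2$. Round these logarithms to the nearest integer. At most $2T+2\le3T$ values occur, so some integer $j$ occurs at least $k/(6T)=k^2/(12h)$ times.

After the columns in $Y$ are multiplied by $t$ and the coordinates are normalized again, $\mu_i$ becomes $t^2\omega_i^2/(1+t^2\omega_i^2)$. By (4), the total weight is
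$$\sum_{i=1}^k\big(t\omega_i+(t\omega_i)^{-1}\big)^{-2}.$$
For $t=2^{-j}$, each index rounded to $j$ has $2^{-1/2}\le t\omega_i\le2^{1/2}$ and contributes at least $2/9$. This proves the bound.

The best $t$ satisfies $|\log t|\le1+\max_i|\log\omega_i|$. The left side of (5) bounds this maximum and can be read from the two extreme coefficients, so $O(h)$ values of $t$ need to be tried. For rational data, $h$ is polynomial in the input length and each projector is a rational matrix of polynomial size. ∎

**Lemma 4.** *Suppose that $f(Z^*)\le s$ and that $Z^*$ and its complement each contain at least a third of $W$. Then Algorithm 1 stops within a number of steps bounded by a fixed polynomial in $N$. Whenever it stops, both $Z$ and $Z^c$ contain at least $c_0|W|$ elements of $W$, and*
$$\sum_{i<j}G_{ij}\delta_{ij}\le3s .\tag{6}$$

**Proof of Lemma 4:** A dominated graph has total weight at most $N/2$, by Definition 1 applied to singletons.

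Let $\boldsymbol\sigma\in\{\pm1\}^N$ indicate $Z^*$, and let $\delta^*_{ij}\in\{0,1\}$ record whether $Z^*$ separates $i$ from $j$. Put $\eta=1/(16N)$. Consider the symmetric matrices with unit diagonal whose entries are within $\eta/(4N)$ of those of $(1-\eta)\boldsymbol\sigma\boldsymbol\sigma^T+\eta\mathbf I$. They are positive definite, and for $i\ne j$ they satisfy
$$\big|\delta_{ij}-(1-\eta)\delta^*_{ij}-\eta/2\big|\le\eta/(8N).$$
Hence they satisfy the triangle inequalities. Their sum over the pairs in $W$ is at least $(1-\eta)\frac29|W|^2\ge\frac3{16}|W|^2$. For every dominated graph $G'$ they satisfy $\sum_{i<j}G'_{ij}\delta_{ij}\le s+\eta N\le2s$.

No cut made by the algorithm removes any of these matrices. They contain a ball of inverse polynomial radius, and $\mathcal K$ lies in a ball of radius $N$. The ellipsoid method can therefore make only polynomially many cuts [19]. We use this bound as the step limit.

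The balance follows from (1). Rounding changes the sum in Step 4 by less than one, which gives (6). ∎

**Lemma 5.** *Let $\mathbf A$ be as in Theorem 4. Given $z\in\{0,1,\dots,N\}^N$, write $Z_x=\{i:z_i<x\}$ for each integer $x$. In polynomial time one can compute a graph $G$ dominated by $\rho$ such that*
$$\sum_{i<j}G_{ij}|z_i-z_j|\ \ge\ \frac{\sum_{x=1}^N\rho(Z_x)}{32400\,(B+\log N)(1+\log N)^2}.$$

**Proof of Lemma 5:** We work with the $2N$ columns $\mathbf e_i$ and $\mathbf a_i$ of $[\mathbf I,\mathbf A]$. For $Z\subseteq[N]$, let $\hat Z$ contain both columns of every $i\in Z$. It has rank $|Z|+\rho(Z)$, so
$$\lambda(\hat Z)=2\rho(Z).\tag{7}$$
For integers $x,y$, define
$$E(x,y)=\{\mathbf a_j:z_j<x\}\cup\{\mathbf e_i:z_i<y\},\qquad r(x,y)=\operatorname{rank}\mathbf A[Z_y^c,Z_x].$$
The rank of $E(x,y)$ is $|Z_y|+r(x,y)$. For $g\ge0$, put $\Phi(g)=\sum_{x\in\mathbb Z}r(x,x+g)$. This function is nonincreasing, it vanishes for $g\ge N$, and $\Phi(0)=\sum_{x=1}^N\rho(Z_x)$. We may assume that $\Phi(0)>0$.

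*Step 1: the stages.* Fix integers $g\ge w\ge1$. Stage $x$ consists of
$$F_x=E(x,x+g),\quad X_x=\{\mathbf a_j:x\le z_j<x+w\},\quad Y_x=\{\mathbf e_i:x+g\le z_i<x+g+w\}.$$
Modulo $F_x$, the spans of $X_x$ and $Y_x$ intersect in dimension
$$\begin{aligned}k_x&=\mathrm{rk}(F_x\cup X_x)+\mathrm{rk}(F_x\cup Y_x)-\mathrm{rk}(F_x)-\mathrm{rk}(F_x\cup X_x\cup Y_x)\\&=r(x+w,x+g)+r(x,x+g+w)-r(x,x+g)-r(x+w,x+g+w).\end{aligned}$$
Summing over $x$ gives
$$\sum_xk_x=\Phi(g-w)-2\Phi(g)+\Phi(g+w).\tag{8}$$

*Step 2: the choice of scale.* By (8) with $w=1$, the numbers $\nu_\ell=\Phi(\ell-1)-2\Phi(\ell)+\Phi(\ell+1)$ are nonnegative for $\ell\ge1$. We have $\Phi(g)=\sum_{\ell=1}^N\nu_\ell(\ell-g)_+$, because both sides have the same second differences and vanish for large $g$. In particular $\Phi(0)=\sum_\ell\ell\nu_\ell$.

Take $g=2w-1$. Then (8) becomes
$$\sum_xk_x=\sum_{\ell=1}^N\nu_\ell\,\big(w-|\ell+1-2w|\big)_+ .$$
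For each $\ell\in[N]$ there is a power of two $w\le N$ with $5w/4<\ell+1\le5w/2$. For that $w$, the coefficient of $\nu_\ell$ is at least $w/4\ge\ell/10$. There are at most $1+\log N$ such powers, so one of them satisfies
$$\sum_xk_x\ge\frac{\Phi(0)}{10(1+\log N)} .\tag{9}$$
Fix this $w$ and define
$$G=\frac1w\sum_x\mathrm{Aff}(X_x,Y_x\mid F_x),$$
where an edge between $\mathbf a_j$ and $\mathbf e_i$ is read as an edge between $j$ and $i$. Only $O(N)$ terms are nonzero. Every edge has $z_i-z_j\ge w$.

*Step 3: domination.* We have $F_{x+w}=F_x\cup X_x\cup Y_x$. As $x$ runs through one residue class modulo $w$, the sets $X_x\cup Y_x$ therefore form an ordered partition of the $2N$ columns, and $F_x$ is the union of the earlier sets. By Lemmas 1 and 2 and by (7), the graphs of this class put total weight at most $\lambda(\hat Z)/4\le\rho(Z)$ across $Z$. The factor $1/4$ is the one obtained in the proof of Lemma 2. The graph $G$ is the average over the $w$ classes, so it is dominated by $\rho$.

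*Step 4: the spread of a stage.* Put $r_x=r(x+w,x+g)$. Choose a basis $F'\subseteq F_x$ of the span of $F_x$ that contains every $\mathbf e_i$ in $F_x$. Choose a minimal set $F''$ of standard vectors that spans $\mathbb R^N$ together with $F_{x+w}$.

Let $S\subseteq X_x\cup Y_x$ be a basis of the stage modulo $F_x$. Up to sign and a factor independent of $S$, its determinant is $\det[F',S,F'']$. Expanding along the standard vectors leaves a nonzero minor of $\mathbf A[Z_{x+g}^c,Z_{x+w}]$, which has order at most $r_x$. Different sets $S$ give different choices of rows and columns, so there are at most $(N+1)^{2r_x}$ bases. By integrality and Hadamard's inequality, the square of each such minor lies between $1$ and $(N4^B)^{r_x}$. The spread of the stage is thus at most
$$r_x\big(2B+3\log(N+1)\big)\le6(B+\log N)\,r_x .$$

*Step 5: summation.* The formula for $k_x$ shows that $k_x\le r_x$. Also $\sum_xr_x=\Phi(w-1)\le\Phi(0)$. Lemma 3 and the Cauchy–Schwarz inequality give
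$$\sum_{i<j}G_{ij}|z_i-z_j|\ \ge\sum_{x:\,k_x>0}\frac{k_x^2}{324(B+\log N)\,r_x}\ \ge\ \frac{\big(\sum_xk_x\big)^2}{324(B+\log N)\,\Phi(0)} .$$
Substituting (9) completes the proof. ∎

**Proof of Theorem 1:** We first specify Step 3, following the usual derivation of Tutte's linking theorem. Let $E'=[N]\setminus(X\cup Y)$, and let $\kappa$ be the minimum of $\lambda(Z)$ over $X\subseteq Z\subseteq Y^c$. Let $F\subseteq E'$ be a largest set that is independent both modulo the span of $X$ and modulo the span of $Y$. The matroid intersection theorem [18] states that
$$|F|=\min_{J\subseteq E'}\Big[\mathrm{rk}(X\cup J)-\mathrm{rk}(X)+\mathrm{rk}\big(Y\cup(E'\setminus J)\big)-\mathrm{rk}(Y)\Big].$$
The right side is $\kappa+M-\mathrm{rk}(X)-\mathrm{rk}(Y)$. Both $F$ and a minimizing set $Z=X\cup J$ can be found in polynomial time.

Modulo $F$, the spans of $X$ and $Y$ have dimensions $\mathrm{rk}(X)$ and $\mathrm{rk}(Y)$ in a space of dimension $M-|F|$. So they intersect in dimension at least $\kappa$.

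Every basis of $X\cup Y$ modulo $F$ extends to a basis of $\mathbb R^M$ by adding $F$ and one fixed set of further columns. This multiplies all the determinants by the same factor, up to sign. Hence $X\cup Y$ has spread at most $h$ modulo $F$.

By Lemmas 1 and 2, $G=\mathrm{Aff}(X,Y\mid F)$ is dominated by $\lambda$. By Lemma 4, the algorithm stops. If $\kappa\ge1$ at that step, then Lemma 3, (1) and (6) give
$$\frac{\kappa^2}{54h}\cdot\frac{c_0}{\sqrt{\log N}}\le3s .$$
Since $\lambda(Z)=\kappa$, the theorem follows. ∎

**Proof of Theorem 2:** Put $\mu=\min(M,N-M)$. We first show that a set $Z$ with
$$|Z|,|Z^c|\ge c_0N,\qquad\lambda(Z)<c_0\mu\tag{10}$$
yields an exact split of the clusters. If each side were either independent or spanning, we would have $\lambda(Z)=\min(|Z|,|Z^c|,M,N-M)\ge c_0\mu$. So one side is dependent and does not span $\mathbb R^M$.

Find a minimal dependent subset of that side, and let $\mathcal F\neq\mathbb R^M$ be its span. Every data point in $\mathcal F$ lies in the span of the members of this subset other than itself. By general position, $\mathcal F$ contains the subspace of that point. Thus $\mathcal F$ is a sum of some of the $\mathcal S_k$, and the points in $\mathcal F$ form a nonempty proper union of clusters.

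*(a)* Some union of clusters has between $N/3$ and $2N/3$ points. Indeed, either one cluster has at least $N/3$ points, or we add clusters until the total first reaches $N/3$. This union has $\lambda\le s$. For small enough $c$, Theorem 1 gives (10), and we obtain $\mathcal F$.

The space $\mathcal F$ contains the common part. Modulo $\mathcal F$, the remaining subspaces are therefore nonzero and independent. Choose a basis of $\mathbb R^M/\mathcal F$ among the data points. Join every other point outside $\mathcal F$ to the basis points that occur in its expansion.

By independence, only basis points of its own cluster occur. All of them occur, since otherwise the point would lie in a span of other data points that does not contain its subspace. Each of these clusters has a point outside the basis, because $n_k>m_k$. The connected components are therefore exactly the clusters outside $\mathcal F$.

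A recovered cluster spans its subspace, by general position and $n_k>m_k$. Repeating the last step with that subspace in place of $\mathcal F$ recovers all the other clusters.

*(b)* Consider any union of $K'\ge2$ clusters, with $N'=K'n$ points and rank $M'$. Complements of $\mathcal S_k\cap\sum_{l\ne k}\mathcal S_l$ in $\mathcal S_k$ are independent. Hence $K'm/2\le K'(m-s)\le M'\le K'm$, and so $N'\ge2M'$. By submodularity, a union of $\lfloor K'/2\rfloor$ of these clusters has $\lambda\le K's$, and it has between $N'/3$ and $N'/2$ points.

Restricting to $M'$ independent rows and using (2) bounds the spread by $M'(2B+\log N)$. For small enough $c$, Theorem 1 gives (10) for these points. We split them into two unions of clusters and recurse.

A single cluster has no dependent subset that fails to span it, so it is never split. The recursion ends with the $K$ clusters after $K-1$ splits. ∎

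**Proof of Theorem 3:** By (3), each point avoids any fixed proper subspace of its $\mathcal S_k$ almost surely. Conditioning on the other points shows that general position holds almost surely.

To bound $h$, use $[\mathbf U,\hat{\mathbf U}_1,\dots,\hat{\mathbf U}_K]$ as the coordinate basis. The columns then have norm at most one, so $\sum_S\det(\mathbf D_S)^2\le N^M$.

Fix a set $S$ of $M$ points. Its determinant is a multilinear form in their vectors $\mathbf b_i$, with coefficients in $\{0,\pm1\}$. Suppose that the form is not identically zero, and substitute the vectors one at a time. Let $\gamma_j$ be the largest absolute coefficient after $j$ substitutions, so that $\gamma_0=1$ and $\gamma_M=|\det\mathbf D_S|$.

Before the $j$-th substitution, fix the indices of all later vectors at the position of a largest coefficient. What remains is a linear form in the next vector $\mathbf b$, of norm at least $\gamma_{j-1}$. Hence $\gamma_j\ge\gamma_{j-1}|\mathbf b^T\mathbf x|$ for a unit vector $\mathbf x$ determined by the earlier vectors. By (3),
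$$\mathbb E\,|\mathbf b^T\mathbf x|^{-1/2}\le\int_0^\infty\min(1,\Lambda u^{-2})\,du=2\sqrt\Lambda .$$
It follows that $\mathbb E\,|\det\mathbf D_S|^{-1/2}\le(2\sqrt\Lambda)^M$.

Apply Markov's inequality and a union bound over at most $N^M$ sets. With probability at least $1-2^{-M}$, every basis satisfies $\det(\mathbf D_S)^2\ge(4N\sqrt\Lambda)^{-4M}$. On this event $h\le CM\log(N\Lambda)$, and Theorem 2(a) applies. ∎

**Proof of Theorem 4:** *(a)* Run Algorithm 1 with $f=\rho$. In Step 3, let $\Delta$ be the distance between $X$ and $Y$ in the metric $\delta$, and set
$$z_i=\big\lfloor N\min\{1,\ \delta(i,X)/\Delta\}\big\rfloor .$$
Then $z=0$ on $X$ and $z=N$ on $Y$. The triangle inequality gives $|z_i-z_j|\le N\delta_{ij}/\Delta+1$. Take the graph $G$ from Lemma 5, and let $Z$ be the set of smallest cut-rank among $Z_1,\dots,Z_N$.

By Lemma 4, the algorithm stops with a set of the required balance. The total weight of $G$ is at most $N/2$, so Lemma 5 and (6) give
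$$\frac{N\rho(Z)}{32400(B+\log N)(1+\log N)^2}\le\sum_{i<j}G_{ij}|z_i-z_j|\le\frac{3sN}{\Delta}+\frac N2 .$$
Since $\Delta\ge c_0/\sqrt{\log N}$, we obtain $\rho(Z)\le\Gamma s$.

*(b)* We use the splitting argument of [11]. Put $k=\lfloor\Gamma s/c_0\rfloor+2$. It suffices to split any set $T$ with $|T|\ge2$ and $\rho(T)\le k$ into two nonempty sets of cut-rank at most $k$. Starting from $[N]$, this builds the hierarchy in $N-1$ splits.

If $\rho(T)<k$, split off one element. Otherwise define, for $J\subseteq T^c$,
$$\rho_T(J)=\min\{\rho(J'):J\subseteq J'\subseteq T^c\}.$$
This integer function is monotone and submodular, vanishes on the empty set, and is at most one on singletons. It is therefore the rank function of a matroid, of rank $\rho(T^c)=k$. It can be evaluated by submodular minimization [19]. Find a basis $W$ of this matroid.

In a hierarchy of width at most $s$, descend from the root, always moving to the child with more elements of $W$, until at most $2k/3$ of them remain. The set reached has at least $k/3$ elements of $W$ and cut-rank at most $s$. Part (a) therefore finds a set $Z$ with
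$$\rho(Z)\le\Gamma s<c_0k\le\min(|W\cap Z|,|W\setminus Z|).$$

Since $W\cap Z$ is independent in the matroid, $\rho(Z\setminus T)\ge|W\cap Z|>\rho(Z)$. Symmetry and submodularity give
$$\rho(Z)+\rho(T)\ge\rho(Z\setminus T)+\rho(T\setminus Z),$$
and hence $\rho(T\setminus Z)<k$. The same argument for $Z^c$ gives $\rho(T\cap Z)<k$. Neither set equals $T$, so both are nonempty, and they form the required split.

If the branch-width is unknown, try $s=1,2,\dots$ and keep the first hierarchy that is completed. ∎
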